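# Random restarts of gradient descent can fail in Maximum Likelihood Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum likelihood tomography the density matrix is often written as $T^\dagger T/\mathrm{tr}(T^\dagger T)$ with $T$ triangular. Gonçalves *et al.* proved that, for a convex negative log-likelihood, every local minimizer with invertible $T$ is global, and argued that singular factors can be ignored in practice. We show that non-global singular minimizers can attract all but an exponentially small fraction of the starting points. For every sufficiently large number $n$ of qubits we construct an informationally complete measurement and a full-rank state with the following property. Given exact frequencies, gradient descent with small non-summable steps, started from independent uniform or Gaussian parameters, converges with probability at least $1-\exp(-c2^n)$ to a local minimizer whose density matrix is almost orthogonal to the maximum likelihood estimate. All these runs return the same matrix. We also give a least squares example with condition number one, and a lower bound on the number of iterations for sampled data.

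## I. Introduction

Quantum State Tomography (QST) estimates a density matrix from measurements on identically prepared systems. Maximum likelihood estimation (MLE) does this by minimizing a convex function $F$ over the set $\mathcal S$ of $d\times d$ density matrices. Following James *et al.* [1], the constraints are often removed by writing the state in terms of a triangular matrix $T$. Gradient methods on this factor remain in use [2].

Gonçalves, Gomes-Ruggiero, Lavor, Jiménez Farías and Souto Ribeiro [3] proved that every local minimizer of the parameterized problem is global, provided the diagonal of $T$ has no zero entry. Such factors are dense. They concluded that a stable, globally convergent method finds the estimate from any initial guess, and attributed reported failures to stagnation of the optimizer. As a check, they compared runs from random points with coordinates in $[-1,1]$.

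Later work has mostly concerned unrestricted factors. For a square factor all local minimizers are global [4, 5], and so are all second-order stationary points [6, 7]. Non-optimal fixed points of the iteration still exist, and Oberender [8] reaches them from starting points of deficient rank. Spurious local minimizers are known when the factor has too few columns [9]. The triangular factor is known to be non-unique at some rank-deficient states [10]. Levin, Kileel and Boumal [6] showed that wherever a parameterization is not an open map, some smooth cost has a spurious local minimizer. None of these results estimates how often a random triangular start leads to a wrong state.

We show that this can be the overwhelmingly likely outcome. The theorem of [3] is correct, but it cannot be improved to a guarantee for gradient descent from most starting points, or even from a fraction $\exp(-o(d))$ of them. Our example has the following features.

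- The data are exact, and the estimate is unique and has full rank.
- The likelihood is either the binomial one or the Gaussian one used in [3].
- All but a bounded number of the settings are ordinary Pauli measurements.
- The iterates converge to a true local minimizer, so stagnation plays no role.

The number of restarts needed is then doubly exponential in the number of qubits. The closest statement of this type that we know is the exponentially small success probability of randomly initialized EM for Gaussian mixtures [11]. That problem is nonconvex to begin with, whereas here the failure is created by the parameterization of a convex problem.

The result concerns gradient descent with normalized steps below an absolute constant, and it is asymptotic in $d$. Its constants are very large and we have not optimized them.

The main difficulty is to control the iterates in operator norm for all time. Each step involves a triangular truncation, whose norm grows like $\log d$ [12]. We build from the random starting point a stronger matrix norm in which truncation is a contraction.

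Section II defines the measurements and the likelihood functions. Section III describes the iteration and the trapping mechanism. Section IV proves a deterministic trapping theorem under an assumption on the starting point, and then verifies that assumption for random points. Section V deduces the main result. Section VI gives further examples, and Section VII concludes.

## II. Measurements and MLE

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A. The observables

Let $m\ge1$ and $n\ge 2m$ be integers, and set
$$
d=2^n,\qquad \delta=2^{-m},\qquad \varepsilon=\delta^{1/4},\qquad r=\delta d,\qquad k=\delta^2d .
$$
In the end $m$ will be an absolute constant. Let
$$
\Pi_1=|0\rangle\langle0|^{\otimes 2m}\otimes I,\qquad \Pi_3=|1\rangle\langle1|^{\otimes m}\otimes I,\qquad \Pi_2=I-\Pi_1-\Pi_3 .
$$
Thus $\Pi_1$ projects onto the first $k$ basis vectors and $\Pi_3$ onto the last $r$. Put
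$$
\mathcal DX=\sum_{i=1}^3\frac{\mathrm{tr}(\Pi_iX)}{\mathrm{tr}\,\Pi_i}\,\Pi_i .
$$

Let $\mathcal Z$ be the set of the $4^m$ diagonal Pauli operators acting only on the first $2m$ qubits. Its span contains the $\Pi_i$. The list $(J_\nu)$ consists of every Pauli operator $P\notin\mathcal Z$, together with four copies of $(P-\mathcal DP)/2$ for each $P\in\mathcal Z$.

Each $J_\nu$ is Hermitian, has at most one nonzero entry in each row and column, and satisfies $\|J_\nu\|\le1$ and $\mathcal DJ_\nu=0$. Orthogonality of the Pauli operators gives, for Hermitian $X$,
$$
\sum_\nu \mathrm{tr}(J_\nu X)J_\nu=d\,(X-\mathcal DX),\qquad \sum_\nu \mathrm{tr}(J_\nu X)^2=d\,\|X-\mathcal DX\|_F^2. \tag{1}
$$
A state $\rho$ is therefore determined by the numbers
$$
w_1=\mathrm{tr}(\Pi_1\rho),\qquad w_2=\mathrm{tr}(\Pi_2\rho),\qquad x_\nu=\mathrm{tr}(J_\nu\rho).
$$

### B. The likelihood functions

Consider a setting $\{O,I-O\}$ whose first outcome has predicted probability $p=\mathrm{tr}(O\rho)$ and observed frequency $f$. Its contribution to $F$ is
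$$
\ell(p,f)=-f\log p-(1-f)\log(1-p)\qquad\text{or}\qquad \ell(p,f)=\frac{(p-f)^2}{2p}+\frac{(p-f)^2}{2(1-p)} . \tag{2}
$$
The first is the binomial model. The second is the Gaussian model of [1, 3]. We treat both, and least squares, through one definition.

**Definition II.1.** A function
$$
F(\rho)=\Psi(w_1,w_2)+\sum_\nu\phi(x_\nu)
$$
is *admissible with bound $\Lambda$* if the following hold.

1. $\phi\in C^1(-1,1)$, $\phi(0)=0$, and $|\phi'(x)-x|\le4x^2$ for $|x|\le2/3$.
2. $\Psi$ is $C^1$ near the set $\{0\le w_1\le1/4,\ 0\le w_2\le1-w_1\}$, and on this set
$$
-\tfrac18\le\partial_1\Psi\le\Lambda,\qquad \delta^{-4}\le\partial_2\Psi\le\Lambda .
$$

For $p=(1+x)/2$ and $f=1/2$, the functions (2) equal $-\frac12\log(1-x^2)$ and $x^2/(2(1-x^2))$, up to an additive constant. Both satisfy condition 1, and so does $x^2/2$.

## III. Gradient Descent on the Parameterized Density Matrix

We identify the parameter vector $t\in\mathbb R^{d^2}$ of [1, 3] with an upper triangular complex matrix $T$ with real diagonal. The problem is to minimize
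$$
\Phi(T)=F(\rho(T)),\qquad \rho(T)=T^\dagger T/\|T\|_F^2 .
$$
Let $\mathcal T$ be the real-linear map that deletes the entries below the diagonal and the imaginary part of the diagonal. Then
$$
\nabla\Phi(T)=\frac{2}{\|T\|_F^2}\,\mathcal T\big(T(\nabla F-\lambda I)\big),\qquad\lambda=\mathrm{tr}(\rho\,\nabla F).
$$
With $\rho_j=\rho(T_j)$, we study the iteration
$$
T_{j+1}=T_j-2\alpha_j\,\mathcal T\big(T_j(G_j-\lambda_jI)\big),\qquad G_j=\nabla F(\rho_j)+Z_j,\qquad\lambda_j=\mathrm{tr}(\rho_jG_j). \tag{3}
$$
For $Z_j=0$ this is gradient descent with step $\alpha_j\|T_j\|_F^2$. The normalized steps $\alpha_j>0$ may be chosen adaptively. The Hermitian errors $Z_j$ are needed only for sampled data.

One qubit shows why singular factors matter. Take $F(\rho)=\|\rho-\mathrm{diag}(p,1-p)\|_F^2$ with $0<p<1/2$, and let the first row of $T$ be $(t_1,\,t_3+it_4)$. For $\|T\|_F=1$,
$$
\Phi(T)=2p^2+2t_1^2\,(t_1^2+t_3^2+t_4^2-2p).
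$$
Every such point with $t_1=0$ and $t_3^2+t_4^2>2p$ is a local minimizer, and none is global. The first level cannot be populated without creating a coherence that the data penalize.

In dimension $d$ we split a triangular factor $V$ as
$$
A=V\Pi_1,\qquad M=V\Pi_2,\qquad B=V\Pi_3,\qquad Y=\Pi_1B .
$$
Triangularity gives $A=\Pi_1A$, so the coherence between the first and last blocks is proportional to $Y^\dagger A$. At a random point the $k\times r$ corner $Y$ has full row rank and is well conditioned. We will show that gradient descent hardly moves this corner, and that the corner drives $A$ to zero.

## IV. The Iterates and the Boundary of $\mathcal S$

We first state what is needed from the starting point. For matrices, $|\cdot|$ always denotes the norm in the following assumption.

**Assumption B1 (with constant $K\ge1$).** There are a positive multiple $V_0$ of $T_0$, with blocks $A_0,M_0,B_0,Y_0$, and a norm $|\cdot|$ on the real vector space $\mathbb C^{d\times d}$, such that:

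(i) For all $X,X'$,
$$
\|X\|\le|X|\le\|X\|_F,\qquad |XX'|\le|X|\,|X'|,\qquad |X^\dagger|=|X|,\qquad |\mathcal TX|\le|X| .
$$
Moreover $|\Pi_i|$, $|J_\nu|$ and $|V_0|$ are at most $K$.

(ii) The blocks satisfy
$$
|A_0|\le K\varepsilon^4,\qquad |Y_0|,\ |\Pi_3B_0|,\ |B_0^\dagger B_0-\Pi_3|\le K\varepsilon^2,\qquad |Y_0Y_0^\dagger-\delta\Pi_1|\le K\varepsilon^6 .
$$

(iii) For every $\mu\in[0,1]$, the state $\rho(A_0+\mu M_0+B_0)$ has $|x_\nu|\le3/5$ for all $\nu$.

Define
$$
\rho_*=\Pi_3/r,\qquad \Omega=\{\rho\in\mathcal S:\ w_1\le2\delta^{5/2},\ \ |x_\nu|\le2/3\text{ for all }\nu\}.
$$

**Theorem IV.1.** *For each $K$ there is $\delta_0(K)>0$ with the following property. Let $\delta\le\delta_0(K)$, let $F$ be admissible with bound $\Lambda$, and let $T_0$ satisfy Assumption B1. Run (3) with $0<\alpha_j\le1/(16\Lambda)$.*

*(a) If $\|Z_i\|_F\le1$ for $i<j$ and $\sum_{i<j}\alpha_i\|Z_i\|_F\le\delta^2$, then $\rho_j\in\Omega$.*

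*(b) If all $Z_j=0$, then $T_j$ converges to some $T_\infty\ne0$. If also $\sum_j\alpha_j=\infty$, then $T_\infty$ is a local minimizer of $\Phi$ and $\rho(T_\infty)=\rho_*$.*

*Proof.* Constants $C$ depend only on $K$, and $\varepsilon$ is small in terms of $K$. We write $O(y)$ for a real number or a matrix $X$ with $|X|\le Cy$. Recall that $\delta=\varepsilon^4$.

Write $T_j=c_jV_j$ with $c_{j+1}=(1+2\alpha_j\lambda_j)c_j$. We drop the index $j$ and mark the next iterate by $+$. Then (3) becomes
$$
V^+=V-h\,\mathcal T(V\,\delta G),\qquad h=\frac{2\alpha}{\delta(1+2\alpha\lambda)} .
$$
We prove by induction that, as long as the errors obey the bounds in (a),
$$
|A|\le\varepsilon^3,\qquad |Y-Y_0|\le\varepsilon^3,\qquad |B-B_0|\le\varepsilon,\qquad |M-\mu M_0|\le\varepsilon^3\ \text{ for some }\mu\in[0,1]. \tag{4}
$$
This holds at $j=0$. Set
$$
b=\|B\|_F^2/r,\qquad E=B^\dagger B-b\Pi_3,\qquad\omega=r/\|V\|_F^2,
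$$
$$
a=|A|,\qquad e=|E|,\qquad u=|M|,\qquad z=\delta\|Z\|_F,\qquad v=u/\delta+z .
$$

*Step 1: consequences of (4).* By (i) and (ii), we have $|V|\le C$, $u\le C$, $v\le C/\delta$, and
$$
Y=O(\varepsilon^2),\qquad \Pi_3B=O(\varepsilon),\qquad b=1+O(\varepsilon),\qquad E=O(\varepsilon),\qquad YY^\dagger=\delta\Pi_1+O(\varepsilon^5).
$$
Hence $\omega\le1/b\le2$, which gives $w_1\le2\delta a^2\le2\delta^{5/2}$ and $w_2\le2u^2/\delta\le Cv$. Since $\omega b=1-w_1-w_2$, we get $\omega=1+O(\varepsilon+v)$.

The Frobenius distance from $V$ to $A_0+\mu M_0+B_0$ is at most
$$
2\sqrt k\,\varepsilon^3+\sqrt d\,\varepsilon^3+\sqrt r\,\varepsilon\le C\varepsilon\|V\|_F .
$$
So (iii) gives $|x_\nu|\le3/5+C\varepsilon\le2/3$. Thus (4) implies $\rho(V)\in\Omega$.

By (1),
$$
\delta G=g_1\Pi_1+g_2\Pi_2+\omega Q+R,
$$
where
$$
g_i=\delta\,\partial_i\Psi,\qquad Q=V^\dagger V-\mathcal D(V^\dagger V),\qquad R=\delta\sum_\nu\big(\phi'(x_\nu)-x_\nu\big)J_\nu+\delta Z .
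$$
The map $X\mapsto X-\mathcal DX$ is an orthogonal projection, so
$$
\|Q\|_F\le\|E\|_F+\|V^\dagger V-B^\dagger B\|_F\le C(\sqrt r\,e+\sqrt k\,a+\sqrt d\,u).
$$
Also $\delta\sum_\nu x_\nu^2=\omega^2\|Q\|_F^2/r$ by (1). Therefore
$$
|R|\le C(e^2+\delta a^2+u^2/\delta)+z\le C(\varepsilon e+\varepsilon^7a+v). \tag{5}
$$
Since $|\Pi_1V|\le C(\varepsilon^2+u)$, we also have
$$
\Pi_1VR=O(\varepsilon^3e+\varepsilon^9a+v). \tag{6}
$$

These bounds give $|\lambda|\le\|G\|\le\Lambda+C\delta^{-2}\le2\Lambda$, so $|2\alpha\lambda|\le1/4$. Together with admissibility, this yields
$$
\alpha\le h\delta\le\tfrac83\alpha,\qquad h\le\delta^3,\qquad h|g_i|\le\tfrac16,\qquad g_1\ge-\delta/8,\qquad g_2\ge\delta^{-3}. \tag{7}
$$

*Step 2: one iteration.* The map $\mathcal T$ commutes with left and right multiplication by each $\Pi_i$, so the blocks can be treated separately.

For the middle block, $Q\Pi_2=V^\dagger M-(\|M\|_F^2/\mathrm{tr}\,\Pi_2)\Pi_2=O(u)$. With (5),
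$$
M^+=(1-hg_2)M+h\,O(\varepsilon e+\varepsilon^7a+v). \tag{8}
$$

For the first block, $\mathcal T(X\Pi_1)=\mathcal T(\Pi_1X\Pi_1)$ for every $X$, and
$$
\Pi_1VQ\Pi_1=(YY^\dagger+AA^\dagger+\Pi_1MM^\dagger)A-\frac{\|A\|_F^2}{k}A=\delta A+O(\varepsilon^5a+v).
$$
With (6) and the estimates on $\omega$,
$$
A^+=(1-hg_1-h\delta)A+h\,O(\varepsilon^3e+\varepsilon^5a+v). \tag{9}
$$

For the last block, $B^+=B-h\Delta$ with $\Delta=\mathcal T(V(\omega Q+R)\Pi_3)$. Here
$$
VQ\Pi_3=BE+AA^\dagger Y+MM^\dagger B=BE+O(\varepsilon^5a+v).
$$
The matrix $(I-\Pi_3)BE$ is strictly upper triangular, and $\Pi_3BE=O(\varepsilon e)$. So $\mathcal T(BE)=BE+O(\varepsilon e)$. Using (5) for $\Delta$, and (6) with $\Pi_1BE=YE$ for its first $k$ rows, we obtain
$$
\Delta=BE+O(\varepsilon e+\varepsilon^5a+v),\qquad \Pi_1\Delta=O(\varepsilon^2e+\varepsilon^5a+v). \tag{10}
$$

Now expand $B^{+\dagger}B^+$. We have $B^\dagger BE=bE+E^2=E+O(\varepsilon e)$ and $h|\Delta|\le C\delta^2\le\varepsilon$. Moreover $\mathcal DE=0$, and $|\mathcal DX|\le3K|X|$ for Hermitian $X$. Hence
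$$
E^+=(1-2h)E+h\,O(\varepsilon e+\varepsilon^5a+v). \tag{11}
$$

*Step 3: closing the induction.* Taking norms in (8), (9) and (11), and using (7), gives
$$
\begin{aligned}
u^+&\le u-\tfrac12h\delta^{-3}u+Ch(e+a+z),\\
a^+&\le a-\tfrac12h\varepsilon^4a+Ch(\varepsilon^3e+v),\\
e^+&\le e-he+Ch(\varepsilon^5a+v).
\end{aligned}
$$
Suppose (4) holds at steps $0,\dots,j$ and that $Z_0,\dots,Z_j$ obey the bounds in (a). For a sequence $y$ write $S_y=\sum_{i\le j}h_iy_i$. Then $S_z\le3\delta^2$. Initially $u_0\le C$, $a_0\le C\varepsilon^4$ and $e_0\le C\varepsilon^2$.

Summing the first inequality gives $S_u\le C\delta^3(1+S_e+S_a)$, and so
$$
S_v\le C\varepsilon^8(1+S_e+S_a).
$$
Summing the other two gives
$$
a_{j+1}+\tfrac12\varepsilon^4S_a\le C(\varepsilon^4+\varepsilon^3S_e+S_v),\qquad S_e\le C(\varepsilon^2+\varepsilon^5S_a+S_v).
$$
Eliminating $S_v$ leaves $S_a\le C(1+S_e/\varepsilon)$ and $S_e\le C(\varepsilon^2+\varepsilon^5S_a)$. Consequently
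$$
S_a\le C,\qquad S_e\le C\varepsilon^2,\qquad S_v\le C\varepsilon^8. \tag{12}
$$

It follows that $a_{j+1}\le C\varepsilon^4$. Summing (10) gives $|Y_{j+1}-Y_0|\le C\varepsilon^4$ and $|B_{j+1}-B_0|\le C\varepsilon^2$. Finally, with $\mu^+=(1-hg_2)\mu$, equation (8) gives
$$
|M^+-\mu^+M_0|\le(1-h\delta^{-3})\varepsilon^3+Ch/\delta\le\varepsilon^3 .
$$
So (4) holds at step $j+1$. This proves (a).

*Step 4: convergence.* Let all $Z_j=0$. By (8)–(10) and (12), $\sum_j|V_{j+1}-V_j|<\infty$. So $V_j\to V_\infty$, and $V_\infty\neq0$ because $b\ge1/2$. The identity
$$
\mathrm{Re}\,\mathrm{tr}\big(V^\dagger(V-V^+)\big)=h\delta\lambda\|V\|_F^2
$$
and (7) show that $\sum_j\alpha_j|\lambda_j|<\infty$. Hence $c_j$ has a positive limit and $T_j$ converges.

If $\sum_j\alpha_j=\infty$, then $\sum_jh_j=\infty$. By (12), the limits of $a$, $u$ and $e$ must vanish. Thus $\rho(V_\infty)=\rho_*$.

*Step 5: the limit is a local minimizer.* Every triangular factor $V$ close enough to $V_\infty$ satisfies
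$$
YY^\dagger\succeq\tfrac34\delta\Pi_1,\qquad\|V\|_F^2\le\tfrac32r,\qquad w_1\le\tfrac14,\qquad|x_\nu|\le\tfrac18 .
$$
Keep in (1) only the blocks $\Pi_3\rho\Pi_1=Y^\dagger A/\|V\|_F^2$ and $\Pi_1\rho\Pi_3$. This gives
$$
\sum_\nu x_\nu^2\ge\frac{2d\,\|Y^\dagger A\|_F^2}{\|V\|_F^4}\ge\frac{3r}{2}\,\frac{\|A\|_F^2}{\|V\|_F^4}\ge w_1 .
$$
Admissibility implies $\phi(x)\ge x^2/4$ for $|x|\le1/8$, and $\Psi(w_1,w_2)\ge\Psi(0,0)-w_1/8$. Therefore
$$
\Phi(V)-\Phi(V_\infty)\ge w_1/4-w_1/8\ge0 .
$$
Since $\Phi$ is scale invariant, $T_\infty$ is a local minimizer too. ∎

We call $T_0$ a *random start* if its $d^2$ real parameters are independent and either all uniform on $[-1,1]$ or all standard Gaussian.

**Proposition IV.2.** *There is an absolute constant $K$ such that, for every $m\ge9$ and all $n\ge n_0(m)$, a random start satisfies Assumption B1 with probability at least $1-\exp(-k/2)$.*

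*Proof.* Here $C,c>0$ are absolute constants. In particular they do not depend on $m$.

Rescale the parameters to have variance $1/2$ and call the resulting matrix $T$. We take $V_0=T/\sqrt d$. Write $T_{il}=\xi_{il}+\mathrm i\,\xi'_{il}$ for $i<l$ and $T_{ii}=\xi_{ii}$, where $\xi,\xi'$ are full $d\times d$ arrays of independent copies of one parameter. Put $\hat T=\xi+\xi'$.

We use three standard bounds for sub-Gaussian variables [13, Theorems 4.6.1, 2.8.2 and 6.2.1], valid for $y\ge0$.

- **(P1)** A $p\times s$ block $\hat H$ of $\hat T$ or $\hat T^{\mathsf T}$ satisfies $\|\hat H^{\mathsf T}\hat H-pI\|\le C(\sqrt{p(s+y)}+s+y)$ with probability at least $1-2\exp(-y)$.
- **(P2)** If the $\chi_i$ are independent copies of $|T_{12}|^2-1$ and $\theta$ is a real vector, then $|\sum_i\theta_i\chi_i|>y$ has probability at most $2\exp(-c\min\{y^2/\|\theta\|_2^2,\ y/\|\theta\|_\infty\})$.
- **(P3)** A real quadratic form in the $d^2$ parameters whose matrix has operator norm at most 1 deviates from its mean by more than $y$ with probability at most $2\exp(-c\min\{y^2/d^2,\ y\})$.

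*Majorants.* Consider matrices whose entries are polynomials in $\xi,\xi'$. Write $X\prec\hat X$ if every coefficient of every entry of $X$ is bounded in modulus by the corresponding coefficient of $\hat X$. If $X\prec\hat X$ and $X'\prec\hat X'$, then
$$
XX'\prec\hat X\hat X',\qquad X^\dagger\prec\hat X^{\mathsf T},\qquad\mathcal TX\prec\hat X,\qquad|\mathbb E\,\mathrm{tr}X|\le\mathbb E\,\mathrm{tr}\hat X. \tag{13}
$$
The last inequality holds because every monomial in independent symmetric variables has nonnegative mean. Comparisons of this kind are standard in the moment method; see for instance [14].

Let $H_1=(I-\Pi_3)T\Pi_3$ and $H_2=(\Pi_1T\Pi_3)^\dagger$. Apart from zero padding, these are full $p\times s$ blocks with $(p,s)=(d-r,r)$ and $(r,k)$. Let $\mathcal G$ consist of the $\Pi_i$, the $J_\nu$, and
$$
\frac{T}{\sqrt d},\quad\frac{\Pi_1T\Pi_1}{\sqrt k},\quad\frac{\Pi_1T\Pi_3}{\sqrt r},\quad\frac{\Pi_3T\Pi_3}{\sqrt r},\quad\frac{\mathrm{off}(H_1^\dagger H_1)}{\sqrt{dr}},\quad\frac{\mathrm{off}(H_2^\dagger H_2)}{\sqrt{rk}},
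$$
where $\mathrm{off}$ deletes the diagonal. There are at most $d^3$ matrices in $\mathcal G$.

For $\Pi_i$ and $J_\nu$, the matrix of moduli of the entries is a majorant of norm at most 1. For the other six matrices, we obtain a majorant by replacing $T$ with $\hat T$. When $k\le s\le p$, integrating (P1) shows that $\|\hat H^{\mathsf T}\hat H-pI\|$ and $\|\hat H\|$ have $L^{4k}$ norms at most $C\sqrt{ps}$ and $C\sqrt p$. Also $\|\mathrm{off}(\hat H^{\mathsf T}\hat H)\|\le2\|\hat H^{\mathsf T}\hat H-pI\|$. So there is an absolute $C_0$ such that each $X\in\mathcal G$ has a majorant with
$$
\mathbb E\|\hat X\|^{4k}\le C_0^{4k}. \tag{14}
$$

*Words.* The adjoint and $\mathcal T$ generate seven maps. They send $X$ to
$$
X,\quad X^\dagger,\quad\mathcal TX,\quad(\mathcal TX)^\dagger,\quad\mathcal T(X^\dagger),\quad\mathcal T(X^\dagger)^\dagger,\quad\mathrm{Re}\,\mathrm{diag}\,X .
$$
None of them increases the Frobenius norm.

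A *word* of length 1 is the image of some $X/(4C_0)$, with $X\in\mathcal G$, under one of these maps. A word of length $l>1$ is the image, under one of these maps, of a product of two words whose lengths add up to $l$. Counting labelled binary trees shows that there are at most $(196d^3)^l$ words of length $l$.

Let $W$ have length $l\le2n$, and take $n$ so large that $2n\le k$. By (13), $W$ is majorized by $(4C_0)^{-l}$ times a product of $l$ matrices satisfying (14). Put $q=\lceil k/l\rceil$, so that $2k\le2ql\le4k$. Then (13) and Hölder's inequality give
$$
\mathbb E\|W\|^{2q}\le\mathbb E\,\mathrm{tr}(WW^\dagger)^q\le d\,4^{-2ql}.
$$
By Markov's inequality, $\|W\|>2^{-l}$ has probability at most $d\,4^{-k}$. There are at most $\exp(Cn^2)$ words of length at most $2n$, while $k=\delta^22^n$. So for large $n$, with probability at least $1-\exp(-k)$, all these words satisfy $\|W\|\le2^{-l}$.

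On this event, every word of length $l\ge n$ has $\|W\|_F\le1$. For $l\le2n$ this holds because $\sqrt d\,2^{-n}\le1$. A longer word is built from two shorter ones, one of which has length at least $n$. By induction that factor has Frobenius norm at most 1, and the other has operator norm at most 1. This proves the claim, and shows that all words have operator norm at most 1.

*Condition (i).* Let $\mathcal B$ be the closed convex hull of the words, their negatives, and the Frobenius unit ball. It lies between the Frobenius and operator unit balls. It is closed under products, adjoints and $\mathcal T$. Let $|\cdot|$ be the norm with unit ball $\mathcal B$. Then $|X|\le4C_0$ for all $X\in\mathcal G$, and (i) holds.

*Condition (ii).* The bounds on $A_0$, $Y_0$ and $\Pi_3B_0$ follow directly from the definition of $\mathcal G$.

For $H=H_1$ or $H_2$, let $\gamma\in\mathbb R^s$ list the squared norms of the $s$ columns of the block, each minus $p$. For a unit vector $\theta$, (P2) gives $|\langle\theta,\gamma\rangle|\le C\sqrt{ps}$ except with probability $5^{-s}\exp(-s)$, provided $C$ is large. A $1/2$-net of the sphere with at most $5^s$ points then gives $\|\gamma\|_2\le2C\sqrt{ps}$, except with probability $\exp(-k)$.

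We use $|\cdot|\le\|\cdot\|_F$ for the diagonal parts and membership in $\mathcal G$ for the rest. This gives
$$
|H_1^\dagger H_1-(d-r)\Pi_3|\le C\sqrt{dr},\qquad|H_2^\dagger H_2-r\Pi_1|\le C\sqrt{rk}.
$$
The remaining two bounds in (ii) follow, because
$$
B_0^\dagger B_0=H_1^\dagger H_1/d+(\Pi_3B_0)^\dagger\Pi_3B_0,\qquad Y_0Y_0^\dagger=H_2^\dagger H_2/d .
$$

*Condition (iii).* Apply (P3) to the forms $\mathrm{Re}\,\mathrm{tr}(J\Pi_iT^\dagger T\Pi_l)$, where $J$ is $I$ or some $J_\nu$, and $i,l\in\{1,2,3\}$. All of them are within $\delta^2d^2$ of their means, except with probability $Cd^2\exp(-ck^2)$.

We have $\mathbb E\,T^\dagger T=\mathrm{diag}(y_i)$ with $y_i=i-\frac12$. Consider the index interval of one of the three blocks. Let $s$ be its length and $\bar y\ge s/2$ the mean of $y_i$ over it. The entries $(J_\nu)_{ii}$ sum to zero on this interval, so
$$
\Big|\sum_i(J_\nu)_{ii}\,y_i\Big|\le\sum_i|y_i-\bar y|\le\frac{s^2}4\le\frac12\sum_iy_i .
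$$
Let $D=\Pi_1+\mu\Pi_2+\Pi_3$. It follows that
$$
|\mathbb E\,\mathrm{tr}(J_\nu DT^\dagger TD)|\le\tfrac12\,\mathbb E\|TD\|_F^2,\qquad\text{while}\qquad\mathbb E\|TD\|_F^2\ge\delta d^2/2 .
$$
Simultaneously for all $\mu\in[0,1]$, the state $\rho(TD)$ therefore has
$$
|x_\nu|\le\frac{1/2+18\delta}{1-18\delta}\le\frac35 .
$$

The total failure probability is at most $3\exp(-k)+Cd^2\exp(-ck^2)$. This is below $\exp(-k/2)$ for large $n$. ∎

## V. Main Result

Take $K$ from Proposition IV.2, and fix $m\ge12$ with $\delta=2^{-m}\le\delta_0(K)$. From now on $\delta$ and $n_0=n_0(m)$ are absolute constants. Theorem IV.1 and Proposition IV.2 give the following at once.

**Corollary V.1.** *Let $n\ge n_0$. With probability at least $1-\exp(-\delta^2d/2)$, a random start has the following property. For every admissible $F$ with bound $\Lambda$, and all steps $0<\alpha_j\le1/(16\Lambda)$ with $\sum_j\alpha_j=\infty$, gradient descent converges to a local minimizer of $\Phi$ whose density matrix is $\rho_*$.*

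This covers the usual iteration $T_{j+1}=T_j-\beta\nabla\Phi(T_j)$ with a fixed step $0<\beta\le\|T_0\|_F^2/(16\Lambda)$. Indeed, $\nabla\Phi(T)$ is orthogonal to $T$, so $\|T_j\|_F$ is nondecreasing and $\alpha_j\le\alpha_0$. Then $T_j$ converges by Theorem IV.1(b), and so $\sum_j\alpha_j=\infty$.

It remains to find an experiment with an admissible likelihood whose estimate is far from $\rho_*$. Put $L=9\delta^{-4}$ and $\zeta=1/(32L)$. We use the settings $\{O,I-O\}$ with
$$
O_\nu=\tfrac12(I+J_\nu),\qquad O'=\tfrac12I+\tfrac1{16}\Pi_1,\qquad O''=\tfrac12\Pi_2+\zeta\Pi_3, \tag{15}
$$
where $O''$ is listed $L$ times. All but a bounded number of these are projective Pauli measurements. The others are randomized readouts of the first $2m$ qubits in the computational basis. The true state is
$$
\sigma=(1-\eta)\frac{\Pi_1}{k}+\eta\frac Id,\qquad0<\eta\le\zeta/2. \tag{16}
$$

**Corollary V.2.** *Let $n\ge n_0$. Let $F(\rho)=\sum_O\ell(\mathrm{tr}(O\rho),\mathrm{tr}(O\sigma))$, where the sum runs over the list (15) and $\ell$ is either function in (2). The measurement is informationally complete, $F$ is convex, and its unique minimizer on $\mathcal S$ is the full-rank state $\sigma$.*

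*Run gradient descent from a random start with $0<\alpha_j\le1/(16L)$ and $\sum_j\alpha_j=\infty$. With probability at least $1-\exp(-\delta^2d/2)$, it converges to a non-global local minimizer of $\Phi$ with density matrix $\rho_*$, and*
$$
\tfrac12\|\rho_*-\sigma\|_1=1-\eta\delta .
$$

*Proof.* The operators $I,O',O''$ have the same span as the $\Pi_i$, and by (1) the $J_\nu$ span its orthogonal complement. So the measurement is informationally complete. Each $\ell(\cdot,f)$ is convex and is minimized only at $f$. Hence $F$ is convex and $\sigma$ is its unique minimizer.

Since $\mathrm{tr}(J_\nu\sigma)=0$, the settings $O_\nu$ contribute a constant plus $\sum_\nu\phi(x_\nu)$, with $\phi$ as in Section II B. The other settings contribute a function $\Psi(w_1,w_2)$. With $y=(1-f)/(1-p)$ and $y'=f/p$, the derivative $\partial_p\ell$ equals $y-y'$ in the binomial model and $(y^2-y'^2)/2$ in the Gaussian model.

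For $O'$, both $p$ and $f$ lie in $[1/2,9/16]$, so $|\partial_p\ell|\le1$. This setting changes $\partial_1\Psi$ by at most $1/16$ and does not affect $\partial_2\Psi$.

For $O''$ and $w_1\le1/4$,
$$
p=\tfrac12w_2+\zeta(1-w_1-w_2)\in[\tfrac34\zeta,\tfrac12],\qquad f\le\eta/2\le p/3 .
$$
So $1\le y\le2$ and $y'\le1/3$, and therefore $4/9\le\partial_p\ell\le2$. Adding the $L$ copies, we find
$$
|\partial_1\Psi|\le\tfrac1{16}+2L\zeta=\tfrac18,\qquad\delta^{-4}=L/9\le\partial_2\Psi\le L .
$$
Thus $F$ is admissible with bound $L$, and Corollary V.1 applies.

Finally, the positive part of $\rho_*-\sigma$ is $(1/r-\eta/d)\Pi_3$, whose trace is $1-\eta\delta$. ∎

The trace distance can be made arbitrarily close to its maximum value 1 by decreasing $\eta$. This changes neither the measurement nor the probability bound.

## VI. Further Examples

Throughout this section $n\ge n_0$.

**Example 1 (condition number one).** With independent Gaussian errors of equal variance on the Stokes parameters, MLE is the projection of the linear inversion estimate $\hat\sigma$ onto $\mathcal S$ [15]. Let $p=\delta^2/16$ and
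$$
\tau=p\frac{\Pi_1}k+(1-p)\frac{\Pi_3}r,\qquad\hat\sigma=\tau-\frac{2\delta^{-4}}d\Big(\Pi_2-\frac{\mathrm{tr}\,\Pi_2}dI\Big).
$$
The matrix $\hat\sigma$ is diagonal and has unit trace, but it is not positive semidefinite. On $\mathcal S$, up to an additive constant,
$$
F(\rho)=\frac d2\|\rho-\hat\sigma\|_F^2=\frac d2\|\rho-\tau\|_F^2+2\delta^{-4}w_2 ,
$$
so the unique minimizer is $\tau$. By (1), $F$ has the form of Definition II.1 with $\phi(x)=x^2/2$ and
$$
\Psi=\frac{(w_1-p)^2}{2\delta^2}+\frac{w_2^2}{2(1-\delta-\delta^2)}+\frac{(w_1+w_2-p)^2}{2\delta}+2\delta^{-4}w_2 .
$$
Here $\partial_1\Psi\ge-p/\delta^2-p/\delta\ge-1/8$ and $\partial_2\Psi\ge2\delta^{-4}-1$. Both derivatives are at most $\Lambda=3\delta^{-4}$.

So Corollary V.1 applies, and with the probability stated there gradient descent ends at trace distance $p$ from the estimate. This distance does not depend on $d$, although the Hessian of $F$ is a multiple of the identity. No bound on the condition number of $F$ can therefore exclude the failure.

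**Example 2 (sampled data).** Measure each setting of (15) on $N$ copies of the state (16). Let $\hat f$ be the vector of observed frequencies, $f$ its mean, and $\hat F$ the resulting negative log-likelihood.

On $\Omega$, every predicted probability $\mathrm{tr}(O\rho)$ lies in $[3\zeta/4,\,5/6]$. In this range $\partial_p\ell$ is Lipschitz in $f$ with an absolute constant. By (1) and duality, $\|\sum_\nu\theta_\nu J_\nu\|_F\le\sqrt d\,\|\theta\|_2$. Hence on $\Omega$,
$$
\nabla\hat F=\nabla F+Z+(\text{a multiple of }I),\qquad\|Z\|_F\le C\sqrt d\,\|\hat f-f\|_2 .
$$
Multiples of $I$ do not affect (3). Since $\mathbb E\|\hat f-f\|_2^2\le Cd^2/N$, with probability at least $0.99$ we have $\|Z\|_F\le C\sqrt{d^3/N}$ throughout $\Omega$.

Run gradient descent for $\hat F$ from a random start, with $\alpha_j\le1/(16L)$, and apply Theorem IV.1(a) inductively. With probability at least $0.99-\exp(-\delta^2d/2)$,
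$$
\tfrac12\|\rho_j-\sigma\|_1\ge1-\eta-2\delta^{5/2}>0.99\qquad\text{for all }j\le c\sqrt{N/d^3},
$$
where $c>0$ is absolute. We do not claim that the trap is permanent for sampled data. But in fixed dimension the time spent in it grows without bound with $N$, while the maximum likelihood estimate converges to $\sigma$.

**Example 3 (multistart).** In Corollary V.2, the probability that at least one of $s$ random starts avoids $\rho_*$ is at most $s\exp(-\delta^2d/2)$. Success with probability $1/2$ thus requires
$$
s\ge\tfrac12\exp(\delta^22^{\,n-1}).
$$
With far fewer starts, with high probability all runs converge to local minimizers with the same density matrix and the same likelihood. This is exactly what one would observe if all local minimizers were global, so agreement between restarts does not certify the answer.

The optimality condition of the convex problem does detect the error. It requires $\nabla F-\mathrm{tr}(\rho\nabla F)I\succeq0$, and it is recommended as a test in [8]. At $\rho_*$ this matrix is $\partial_1\Psi(0,0)\,\Pi_1+\partial_2\Psi(0,0)\,\Pi_2$, and $\partial_1\Psi(0,0)<0$ in both Corollary V.2 and Example 1.

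## VII. Conclusion

The restriction to invertible factors in [3] cannot be dismissed on the grounds that they are dense. For sufficiently many qubits, small-step gradient descent can converge to a singular factor of one and the same wrong state from all but an exponentially small fraction of random starting points. This happens with exact data from a full-rank state. It also happens for a least squares function with condition number one.

Our proof does not cover structured starting points such as the maximally mixed state, or second-order methods such as the trust-region solver used in [3]. We do not know whether the exponent $d$ in the probability bound can be raised to $d^2$, or whether Example 1 has an analogue with $\hat\sigma\succeq0$. When a triangular factor is used, the result should be checked against the convex optimality condition rather than against further restarts.

## References

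[1] D. F. V. James, P. G. Kwiat, W. J. Munro, and A. G. White, "Measurement of qubits," *Phys. Rev. A*, vol. 64, p. 052312, 2001.

[2] A. Gaikwad, M. S. Torres, S. Ahmed, and A. F. Kockum, "Gradient-descent methods for fast quantum state tomography," arXiv:2503.04526, 2025.

[3] D. S. Gonçalves, M. A. Gomes-Ruggiero, C. Lavor, O. Jiménez Farías, and P. H. Souto Ribeiro, "Local solutions of maximum likelihood estimation in quantum state tomography," arXiv:1103.3682, 2011.

[4] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, vol. 103, pp. 427–444, 2005.

[5] K. Aditi and S. Becker, "Rigorous maximum likelihood estimation for quantum states," arXiv:2506.16646, 2025.

[6] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512, 2022.

[7] L. Ding and S. J. Wright, "On squared-variable formulations for nonlinear semidefinite programming," arXiv:2502.02099, 2025.

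[8] F. Oberender, "On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography," arXiv:2508.14549, 2025.

[9] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, "The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound," in *Advances in Neural Information Processing Systems*, 2022.

[10] M. Guţă, T. Kypraios, and I. Dryden, "Rank-based model selection for multiple ions quantum tomography," arXiv:1206.4032, 2012.

[11] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences," in *Advances in Neural Information Processing Systems*, 2016.

[12] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, pp. 43–68, 1970.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 1st ed., 2018.

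[14] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, pp. 2479–2506, 2016.

[15] J. A. Smolin, J. M. Gambetta, and G. Smith, "Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise," *Phys. Rev. Lett.*, vol. 108, p. 070502, 2012.
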